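# Exact Reserve Thresholds for Forward-Looking Validators with Small Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof-of-stake protocol that subsidizes validators from a finite token reserve needs to know how large that reserve must be. Penna and Schneider found the exact threshold for identical, myopic validators. For forward-looking validators, their threshold is conditional on the existence of a pure equilibrium that is differentiable and monotone in the reserve. We prove an exact threshold theorem for forward-looking validators with unequal costs and capacities, from assumptions on the primitives alone. Price and demand shocks must have a lognormal component, and an explicit index of a single validator's influence on the future must be at most $1/4$. The index is zero for myopic validators, so the earlier theorem is a special case. Under these assumptions, every finite-horizon game has exactly one pure subgame perfect equilibrium, and it meets a security target if and only if the reserve reaches a state-dependent threshold. Under two further discounting conditions, the equilibria converge to a stationary infinite-horizon equilibrium with the same property. Some condition of this kind is necessary. In a two-period family with $N$ validators and volatility $\sigma\le1$, exact thresholds exist for all targets when $N\sigma\ge60$, and this fails when $N\sigma\le1/2000$.

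**Keywords.** Proof-of-stake, reserve, stochastic game, subgame perfect equilibrium

## 1 Introduction

Many proof-of-stake protocols keep a reserve of native tokens. In each period, part of the reserve is paid to validators and part of the fee revenue flows back into it. Penna and Schneider [12] computed the smallest reserve that supports a given level of security in such a system. Their threshold depends on the token price and on demand, and their stress tests and failure probabilities are built on it.

That threshold assumes that validators ignore the future. A long-lived validator has reason not to. Its supply today affects fee revenue, and hence the reserve from which it will be paid tomorrow. A larger reserve also changes how hard its rivals compete tomorrow. With these effects present, it is not clear that equilibrium is unique, or even that a larger reserve buys more security. If it does not, no threshold separates safe reserves from unsafe ones.

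We therefore ask:

> *When validators differ and plan ahead, is there still a reserve level that is both necessary and sufficient for a security target?*

The answer is yes when each validator's influence on the future is small compared with price and demand noise. Without such a condition it can be no.

#### Our Contribution

We work in the continuous-state model of [12], with validator-specific costs and capacities, and with pure strategies. Results (i)–(iii) assume a lognormal shock component (Assumption 1) and an explicit small-influence condition (Assumption 2).

1. **(i)** Every finite-horizon game has a unique subgame perfect equilibrium, among all asymmetric and history-dependent profiles. Under two additional discounting conditions, these equilibria converge to a stationary equilibrium of the infinite-horizon game (Theorem 4).
2. **(ii)** These equilibria have an exact reserve threshold at every date and state, and for every target (Theorem 6). This is our main result. It contains the threshold theorem of [12].
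3. **(iii)** We bound the distance to the myopic threshold and, under stronger conditions, determine its sign (Proposition 8). We also extend the runway criterion and the stress test (Corollary 9).
4. **(iv)** In an explicit two-period family, our condition has the right order in the number of validators and the volatility (Theorem 10). Without noise or small influence, but with discounted growth bounds, we give a reserve that suffices in every equilibrium for targets below capacity (Proposition 11).

#### Related Literature

Three lines of work are relevant. The first concerns the funding of blockchain security. Carlsten et al. [2] and Lee [10] study mining incentives once block subsidies end, and Tran [14] studies sharing rules that feed a reserve for miners. Our model is that of [12].

The second concerns static games with proportional rewards. Uniqueness of equilibrium with heterogeneous players is classical [13], and we use the share-function method of Cornes and Hartley [3]. Arnosti and Weinberg [1] and Zhang and Wang [15] prove such uniqueness results for mining and staking. We claim no novelty for this method in the myopic case.

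The third concerns noise in dynamic games. Duggan [4] and He and Sun [7] use conditions on the state transition to obtain stationary equilibria in mixed strategies. Harris and Laibson [6] obtain regular policies in a consumption game with income noise when present bias is small, and our smoothing argument is in that spirit. Höfer, Soner and Yılmaz [8] obtain uniqueness in finite-state games with small time steps. The idea that noise makes small players negligible appears in Green [9], Levine and Pesendorfer [11], and Fudenberg, Levine and Pesendorfer [5].

#### Contribution Relative to the Literature

The closest results are in [12]. Their Theorems 3 and 10 treat symmetric equilibria of identical myopic validators. Their Theorem 22 concerns mixed equilibria on a finite reserve grid. In the continuous model, their Propositions 25 and 27 assume a pure symmetric Markov equilibrium with differentiable values, and the threshold further assumes monotonicity in the reserve. We derive existence, differentiability of expected continuation values, and monotonicity from the primitives. We also prove finite-horizon uniqueness and show that monotonicity can fail.

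The difficulty is that backward induction loses a derivative at each step. The slope of today's value depends on how rivals respond to the reserve, and that response depends on the curvature of tomorrow's value. Noise restores the lost derivative. We give estimates that close this loop at all reserve levels, including zero and the levels where capacity constraints begin to bind.

## 2 Model

Dates are $t=0,\dots,T$, where $T\le\infty$. The reserve is $R_t\ge0$ tokens, the token price is $p_t>0$, and the demand state is $\xi_t>0$. Inverse demand for blockspace $s$ is $\xi_t-\beta s$, with $\beta>0$. In [12], the quantities $p,\xi,\beta$ are written *Price*, *FeeMax* and *Sec*. The protocol retains a share $\theta\in[0,1)$ of fees and pays out a share $\rho\in(0,1)$ of the reserve.

### 2.1 Validator Rewards and Reserve Dynamics

There are $N\ge2$ validators. Validator $i$ has cost parameter $\kappa_i>0$ and capacity share $c_i>0$, where $\sum_ic_i=1$. Write $c=\max_ic_i$. At each date the validators simultaneously choose $a_{i,t}\in[0,c_i\xi_t/\beta]$. Security is $s_t=\sum_ia_{i,t}$, and

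$$
\begin{aligned}
u_{i,t}&=\frac{a_{i,t}}{s_t}\Big((1-\theta)(\xi_t-\beta s_t)s_t+\rho p_tR_t\Big)-\frac{\kappa_i}{2}a_{i,t}^2,\\
R_{t+1}&=(1-\rho)R_t+\theta\,\frac{(\xi_t-\beta s_t)s_t}{p_t}.
\end{aligned}\tag{1}
$$

Payoffs are zero when $s_t=0$. Validators are *identical* if $\kappa_i=\kappa$ and $c_i=1/N$, as in [12].

Validators observe the current state and all past states and actions. At date $t$, validator $i$ maximizes $\mathbb E_t\sum_{j=t}^T\delta^{j-t}u_{i,j}$, where $\delta\in[0,1)$. An *equilibrium* is a profile of measurable pure strategies that is subgame perfect, meaning optimal for each validator after every history. The case $\delta=0$ is *myopic*.

### 2.2 Price and Demand

Let $G_{t+1}=p_{t+1}/p_t$ and $H_{t+1}=\xi_{t+1}/\xi_t$.

**Assumption 1 (State dynamics).** There is an observed exogenous state $z_t$ in a standard Borel space. Given the history to date $t$, the law of $z_{t+1}$ depends only on $z_t$. Given that history and $z_{t+1}$, the pair $(\log G_{t+1},\log H_{t+1})$ is Gaussian, possibly degenerate, with a law depending only on $z_{t+1}$. For constants $\sigma>0$ and $d,\eta<\infty$,

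$$
\operatorname{Var}\big(\log(G_{t+1}/H_{t+1}^2)\mid z_{t+1}\big)\ge\sigma^2,\qquad
\delta\,\mathbb E[G_{t+1}\mid z_t]\le d,\qquad
\delta\,\mathbb E[H_{t+1}^2\mid z_t]\le\eta .
$$

A constant $z_t$ gives the lognormal dynamics of [12, Section 6]. The only excluded case there has perfectly correlated shocks with price volatility exactly twice demand volatility. Since $z_t$ can record a whole history, the assumption also allows regime changes, jumps and non-Markov demand.

When $\delta=0$, no distributional assumption is used. We then set $d=\eta=0$ and $\sigma=1$.

### 2.3 Normalized Variables

Suppressing dates, define

$$
q_i=\frac{\beta a_i}{\xi}\in[0,c_i],\qquad q=\sum_iq_i,\qquad x=\frac{\rho\beta pR}{(1-\theta)\xi^2},\qquad
k_i=\frac{\kappa_i}{(1-\theta)\beta},\qquad \gamma=\frac{\rho\theta}{1-\theta}.
$$

In units of $(1-\theta)\xi^2/\beta$, the payoff in (1) is

$$
q_i(1-q)+x\,\frac{q_i}{q}-\frac{k_i}{2}q_i^2. \tag{2}
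$$

The next normalized reserve is $wG/H^2$, where

$$
w=w(q,x):=(1-\rho)x+\gamma q(1-q). \tag{3}
$$

## 3 Equilibrium Analysis

This section states the small-influence condition, identifies the equilibrium, and derives the threshold. The proofs are in Appendix B.

### 3.1 Existence and Uniqueness

Our constants refer to myopic play with an empty reserve. Let $q^0\in(0,1)$ be the unique solution of

$$
q^0=\sum_iq_i^0,\qquad q_i^0=\min\Big\{c_i,\frac{1-q^0}{1+k_i}\Big\}.
$$

Define

$$
P^0=1-q^0,\qquad \omega=\min_i\frac{q^0-q_i^0}{q^0-q_i^0+3c_i},\qquad \nu=1+\frac{\gamma}{1-\rho},
$$

$$
h=\frac{12c}{5q^0},\qquad b=d(1-\rho+2\gamma),\qquad \mu=dh\sum_{j=0}^{T-1}b^j .
$$

The number $\mu$ will bound the marginal continuation value of the reserve to one validator. The *influence index* is

$$
\varepsilon=\frac{\mu}{\omega P^0}\left(\frac{4\gamma}{q^0}+\frac{(1-\rho)\nu^2}{\sigma}\right). \tag{4}
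$$

**Assumption 2 (Small influence).** We have $\varepsilon\le1/4$. If $T=\infty$, then also $b<1$ and

$$
\Gamma:=\eta\left(1+\frac{4\nu(h+\gamma\mu)}{\omega\sigma P^0}\right)<1 .
$$

**Remark 3.** Assumption 2 holds in each of the following cases.

- Validators are myopic, with any costs and capacities.
- All other primitives are fixed and $\delta$ is small enough.
- The discount factor is fixed, the numbers $Nc_i$ and $\kappa_i/N$ stay in a compact subset of $(0,\infty)$, and $N$ is large enough. For $T=\infty$ this case requires $b<1$ and $\eta<1$.

In the last case $q^0$, $P^0$ and $\omega$ stay away from zero, so $\varepsilon=O(1/(N\sigma))$ for $\sigma\le1$. If $b<1$, the bound is uniform in $T$. The cost scaling keeps the aggregate cost curve of constant order. With fixed $\kappa_i$ instead, $P^0$ tends to zero and large $N$ alone does not suffice.

The first result shows that a finite horizon leaves no choice of equilibrium.

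**Theorem 4 (Unique equilibrium).** *Suppose Assumptions 1 and 2 hold.*

*(i) If $T<\infty$, there is exactly one equilibrium. Its normalized actions depend only on $(t,x,z)$.*

*(ii) If $T=\infty$, the date-0 policies of the finite-horizon equilibria converge pointwise as the horizon grows. Playing the limit policy at every date is an equilibrium.*

*In both cases, validator $i$'s equilibrium payoff from date $t$ has the form $(1-\theta)\xi^2v_{i,t}(x,z)/\beta$. With $v_{i,T+1}=0$ for finite $T$, the continuation value*

$$
C_{i,t}(w,z)=\delta\,\mathbb E\big[H_{t+1}^2\,v_{i,t+1}(wG_{t+1}/H_{t+1}^2,\,z_{t+1})\mid z_t=z\big] \tag{5}
$$

*is twice continuously differentiable in $w>0$, and $|C'_{i,t}|\le\mu$.*

Write $s_t^*(R,p,\xi,z)$ for security in this equilibrium. For $T=\infty$ we always mean the limit equilibrium, and we do not claim that it is the only one.

**Proposition 5 (Monotonicity).** *Under Assumptions 1 and 2, $s_t^*$ is continuous in $R$. It increases strictly until it reaches $\xi/\beta$, which happens at a finite reserve, and is constant afterwards. At $R=0$ we have $|\beta s_t^*/\xi-q^0|\le\gamma\mu$.*

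### 3.2 Security Threshold

Fix $t$ and $z$, and write $C_i=C_{i,t}(\cdot,z)$. For $q\in(0,1]$ and $x\ge0$, let

$$
e_i(q,x)=\gamma(1-2q)\,C_i'\big(w(q,x)\big),
$$

with $e_i=0$ if $w=0$. This is the effect of a marginal unit of supply on validator $i$'s future payoff. Define

$$
\hat\pi_i(q,x)=\frac{q(1-q)+x+q\,e_i(q,x)}{(1+k_i)q^2+x},\qquad
S(q,x)=\sum_i\min\Big\{\frac{c_i}{q},\,[\hat\pi_i(q,x)]_+\Big\}. \tag{6}
$$

The next theorem is our main result. It reduces security to one scalar inequality.

**Theorem 6 (Exact reserve threshold).** *Suppose Assumptions 1 and 2 hold. For a target $\underline s>0$, put $\underline q=\beta\underline s/\xi$ and*

$$
\mathrm{SecureR}_t^\delta(p,\xi,z;\underline s)=
\begin{cases}
\dfrac{(1-\theta)\xi^2}{\rho\beta p}\,\min\{x\ge0:S(\underline q,x)\ge1\},&\underline q\le1,\\[2mm]
\infty,&\underline q>1 .
\end{cases}
$$

*The minimum exists. At every date and state,*

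$$
s_t^*(R,p,\xi,z)\ge\underline s\quad\Longleftrightarrow\quad R\ge\mathrm{SecureR}_t^\delta(p,\xi,z;\underline s).
$$

*For $\underline q\le1$, both conditions are equivalent to $S(\underline q,x)\ge1$ at the current normalized reserve $x$.*

**Example 7 (Identical validators).** As in [12], let $A_N=\big(\kappa+(N+1)(1-\theta)\beta\big)/N$ and $B_N=(N-1)\rho/N$. By uniqueness in finite horizons, all validators have the same continuation value $C$. For $\underline q\le1$, the condition $S\ge1$ becomes $\hat\pi_i\ge1/N$, that is,

$$
B_N\,pR\ \ge\ A_N\underline s^2-(1-\theta)\xi\underline s+\theta\rho\,\underline s\,(2\beta\underline s-\xi)\,C'\big(w(\underline q,x)\big).
$$

For $\delta=0$ the last term vanishes, and we recover [12, Theorem 10].

The dynamic first-order condition in [12, Proposition 25] has the factor $\xi-\frac{N+1}{N}\beta s$ in its continuation term. That factor should be $\xi-2\beta s$, because the inflow in (1) depends on total fee revenue $(\xi-\beta s)s$.

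For $\delta>0$ the threshold involves the recursion (5). The next result compares it with the myopic threshold $\mathrm{SecureR}^0$, which is obtained from (6) by setting $e_i=0$.

**Proposition 8 (Effect of foresight).** *Suppose Assumptions 1 and 2 hold and $\underline s\le\xi/\beta$.*

*(i) We have*

$$
\big|\mathrm{SecureR}_t^\delta-\mathrm{SecureR}^0\big|\le\frac{\theta\mu\,\underline s\,|\xi-2\beta\underline s|}{\omega\,p}.
$$

*(ii) Suppose also that $\delta,\theta>0$, $t<T$, $2\gamma\le1-\rho$, $\varepsilon\le\omega P^0/10$ and $\mathrm{SecureR}^0>0$. Then $\mathrm{SecureR}_t^\delta-\mathrm{SecureR}^0$ has the same sign as $2\beta\underline s-\xi$.*

The myopic threshold is positive exactly when $\underline q>q^0$. So if $q^0\ge1/2$ and the conditions of (ii) hold, a reserve equal to the myopic threshold is insufficient throughout the reserve-dependent region. In that region, supplying less raises fee revenue and refills the reserve, which forward-looking validators value. The calibration in [12] has $q^0=5/7$.

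## 4 Dynamic Security Runway

Theorem 6 lets us carry the runway analysis of [12] over to forward-looking validators. Define

$$
\tau_{\rm fail}=\inf\{t:R_t<\mathrm{SecureR}_t^\delta(p_t,\xi_t,z_t;\underline s)\}.
$$

A stress test does not require solving (5). For a reserve of value $y=pR$, let

$$
\overline S(y,\xi)=\sum_i\min\left\{1,\ \frac{c_i\xi}{\beta\underline s},\
\frac{\big[(1-\theta)\underline s(\xi-\beta\underline s)-\theta\rho\mu\,\underline s\,|\xi-2\beta\underline s|+\rho y\big]_+}{((1-\theta)\beta+\kappa_i)\underline s^2+\rho y}\right\}.
$$

**Corollary 9 (Runway criterion and stress test).** *Under Assumptions 1 and 2, $\tau_{\rm fail}$ is the first date at which $s_t^*<\underline s$. Let $n\le T$ be finite, and suppose that positive deterministic envelopes $\underline p_t,\underline\xi_t$ satisfy*

$$
\overline S\big((1-\rho)^t\underline p_tR_0,\ \underline\xi_t\big)\ge1\qquad(t=0,\dots,n).
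$$

*Then $\tau_{\rm fail}>n$ on the event that $p_t\ge\underline p_t$ and $\xi_t\ge\underline\xi_t$ for all $t\le n$.*

*Proof.* The first claim is Theorem 6. For the second we follow the pure-decay argument of [12, Theorem 15].

Each summand of $\overline S$ is nondecreasing in $y$, because its last fraction is either nondecreasing or always at least 1. Each is nondecreasing in $\xi$, because $\theta\rho\mu=(1-\theta)\gamma\mu<1-\theta$. Since $R_t\ge(1-\rho)^tR_0$, we have $\overline S(p_tR_t,\xi_t)\ge1$ on the stated event. This forces $\underline q\le1$. Writing (6) in the original units and using $|C_i'|\le\mu$ gives $S\ge\overline S\ge1$. Theorem 6 now applies. ∎

## 5 Limits of the Exact Threshold

Assumption 2 cannot simply be dropped. Consider $N\ge5$ identical validators, constant demand, and

$$
T=1,\quad\theta=\tfrac14,\quad\rho=\tfrac1{25},\quad\delta=0.9,\quad k_i=0.4N-1,\quad
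\log G_1\sim\mathcal N\big(0.1-\tfrac{\sigma^2}{2},\sigma^2\big), \tag{7}
$$

with $0<\sigma\le1$. Here $q^0=5/7$ for every $N$. At $N=5$, the normalized stage game is the one used for the figures of [12].

**Theorem 10 (The order $N\sigma$ is sharp).** *In the family (7):*

*(i) If $N\sigma\ge60$, the equilibrium is unique and has an exact reserve threshold for every target.*

*(ii) If $N\sigma\le1/2000$, one cannot assign an equilibrium to each initial reserve so that date-0 security is nondecreasing in the reserve. Hence no such assignment has an exact threshold for every target.*

The failure comes from capacity constraints. Below capacity, validators compete away much of any additional subsidy. At capacity they keep all of it. With little noise, the marginal value of tomorrow's reserve therefore rises abruptly at one level. Near that level, validators gain from cutting supply to increase the inflow.

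When an exact threshold is unavailable, a sufficient reserve can still be given. The next bound uses only the two moment bounds in Assumption 1. It covers collusive infinite-horizon equilibria as well.

**Proposition 11 (A reserve that suffices in every equilibrium).** *Let $T\le\infty$, $d(1-\rho)<1$, $\eta<1$ and $\underline q<1$. Put*

$$
K_1=\frac{\xi^2}{4\beta(1-\eta)}\Big(1-\theta+\frac{\theta\rho d}{1-d(1-\rho)}\Big),\qquad
K_2=\frac{\xi^2\sum_i\kappa_ic_i^2}{2\beta^2(1-\eta)} .
$$

*Every equilibrium has $s_t\ge\underline s$ after every history at which*

$$
\rho pR\ \ge\ (K_1+K_2)\,\frac{\underline q+c(1-\underline q)}{(1-c)(1-\underline q)} .
$$

*Proof.* Let $X=\sum_{j=1}^{T-t}\delta^j\rho(1-\rho)^jR\,\mathbb E_tp_{t+j}$. This is the finite value of the later payouts from the present stock. Fee revenue at date $j$ is at most $\xi_j^2/(4\beta)$. A unit of value placed in the reserve yields expected discounted payouts of at most $\rho d/(1-d(1-\rho))$. So the equilibrium payoffs sum to at most $\rho pR+X+K_1$.

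Let $(q_i)$ be the current equilibrium actions. If validator $i$ supplies its capacity from now on, its reward share is $c_i/(q+c_i-q_i)$ today and at least $c_i$ afterwards. By Jensen's inequality,

$$
\sum_i\frac{c_i}{q+c_i-q_i}\ge\frac1{q+\sum_ic_i(c_i-q_i)}\ge\frac1{q+c(1-q)} .
$$

The $N$ deviation payoffs therefore sum to at least $\rho pR/(q+c(1-q))+X-K_2$. No deviation is profitable, so

$$
\rho pR\,\frac{(1-c)(1-q)}{q+c(1-q)}\le K_1+K_2 .
$$

The fraction is strictly decreasing in $q$, and hence $q\ge\underline q$. ∎

## 6 Conclusion and Future Work

An exact reserve threshold does not require identical or myopic validators. With lognormal noise and small individual influence, the finite-horizon game has one pure equilibrium, and its security is governed by a single reserve level in each state. Under additional discounting conditions the same holds for the stationary limit equilibrium. With too little noise, monotonicity in the reserve can fail in a game with only two periods.

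Several questions remain open. Our constants are conservative, and Theorem 10 establishes sharpness only in $N$ and $\sigma$. We do not know the best dependence on the discount factor, and we have not treated mixed strategies. For the worst infinite-horizon equilibrium we have only the sufficient condition of Proposition 11.

## A Probabilistic Setup

Under any strategy profile, (3) and Assumption 1 give

$$
\delta\,\mathbb E_t\,\xi_{t+1}^2\le\eta\,\xi_t^2,\qquad
\delta\,\mathbb E_t[\xi_{t+1}^2x_{t+1}]\le d(1-\rho)\,\xi_t^2x_t+\tfrac{d\gamma}{4}\,\xi_t^2. \tag{8}
$$

Stage payoffs are bounded by a constant times $\xi_t^2(1+x_t)$, so they are integrable. If $\eta<1$ and $d(1-\rho)<1$, then $\delta^t\,\mathbb E[\xi_t^2(1+x_t)]$ decays geometrically.

For a measurable $f(x,z)$, define

$$
(\mathcal Kf)(w,z)=\delta\,\mathbb E\big[H^2f(wG/H^2,z_{t+1})\mid z_t=z\big],
$$

where $G=G_{t+1}$ and $H=H_{t+1}$. The next lemma shows that this operator gains one derivative.

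**Lemma 12 (Smoothing).** *Suppose Assumption 1 holds, and let $C=\mathcal Kf$.*

*(a) If $|f(x,z)|\le K+K'x$, then $|C|\le\eta K+dK'w$. For $w>0$,*

$$
|C'|\le\frac{4\eta K}{5\sigma w}+dK'\Big(1+\frac1\sigma\Big).
$$

*(b) Suppose $f(0,\cdot)$ is bounded and $f$ is $L$-Lipschitz in $x$. Then $C$ is $dL$-Lipschitz and twice continuously differentiable for $w>0$, with*

$$
C'=\delta\,\mathbb E\big[Gf'(wG/H^2,z_{t+1})\mid z_t=z\big],\qquad |wC''|\le\frac{4dL}{5\sigma}.
$$

*Proof.* Let $Y$ be standard normal, and let $g$ be measurable with at most linear growth. Differentiating the Gaussian density gives

$$
w\frac{d}{dw}\mathbb E\,g(we^{m+\varsigma Y})=\frac1\varsigma\,\mathbb E\big[Yg(we^{m+\varsigma Y})\big], \tag{9}
$$

and the right side is continuous in $w>0$. Also $\mathbb E|Y|<4/5$ and $\mathbb E[|Y|e^{\varsigma Y}]\le(1+\varsigma)\,\mathbb Ee^{\varsigma Y}$.

Condition on $z_{t+1}$. Weighting the conditional law by $H^2$ or by $G$ leaves $\log(G/H^2)$ Gaussian with the same standard deviation $\varsigma\ge\sigma$. For (a), use the weight $H^2$ and apply (9) to $f$.

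For (b), the Lipschitz bound is immediate. The formula for $C'$ follows by dominated convergence, since $G/H^2$ has a density. Now use the weight $G$ and apply (9) to $f'$. In both parts the resulting bounds are integrable over $z_{t+1}$, which justifies averaging the derivatives. ∎

The equilibrium policies below are determined by the unique root of a jointly measurable function that changes sign at that root. They are therefore measurable in $(x,z)$.

## B Postponed Proofs

### B.1 The Continuation Game

Assume $\varepsilon\le1/4$. Call $C=(C_1,\dots,C_N)$ *admissible* if each $C_i$ is $\mu$-Lipschitz on $[0,\infty)$, is twice continuously differentiable on $(0,\infty)$, and satisfies $|wC_i''|\le4\mu/(5\sigma)$.

In the *continuation game* at $x$, validator $i$'s payoff $U_i$ is (2) plus $C_i(w(q,x))$. Define $e_i$, $\hat\pi_i$ and $S$ as in Section 3.2. For $q>0$, write

$$
\pi_i=\frac{q_i}q,\quad r_i=1-\pi_i,\quad q_{-i}=q-q_i,\quad u=\frac xq,\quad P=1-q+u,\quad D_i=(1+k_i)q+u .
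$$

Then $\hat\pi_i=(P+e_i)/D_i$. By (4),

$$
|e_i|\le\bar e:=\gamma\mu\le q^0P^0/16 .
$$

For $q>0$ and $(q,x)\ne(1,0)$,

$$
\frac{\partial U_i}{\partial q_i}=1-q+ur_i-(1+k_i)q_i+e_i=D_i(\hat\pi_i-\pi_i). \tag{10}
$$

Differentiating (6) gives

$$
qD_i\,\partial_x\hat\pi_i=1-\hat\pi_i+\alpha_i,\qquad
-qD_i\,\partial_q\hat\pi_i=1+2u(1-\hat\pi_i)+\zeta_i, \tag{11}
$$

where

$$
\alpha_i=q\gamma(1-\rho)(1-2q)C_i'',\qquad \zeta_i=\gamma C_i'-q\gamma^2(1-2q)^2C_i'' .
$$

If $\gamma=0$, then $e_i=\alpha_i=\zeta_i=0$. Otherwise, (3) gives

$$
w\ge\frac\gamma\nu\big(x+q(1-q)\big)=\frac{\gamma qP}{\nu}. \tag{12}
$$

Thus $q\gamma|C_i''|\le\nu\mu/(\sigma P^0)$ whenever $P\ge\frac45P^0$. Since $1-\rho+\gamma=(1-\rho)\nu$, it follows that

$$
|\alpha_i|+|\zeta_i|\le\gamma\mu+\frac{(1-\rho)\nu^2\mu}{\sigma P^0}\le\varepsilon\omega
\qquad\text{whenever }P\ge\tfrac45P^0. \tag{13}
$$

**Lemma 13 (Unique continuation equilibrium).** *For admissible $C$ and every $x\ge0$, the continuation game has exactly one pure Nash equilibrium. Its aggregate $q(x)$ is the unique root of $S(q,x)=1$, with $S>1$ to its left and $S<1$ to its right. The equilibrium actions are positive and locally Lipschitz in $x$, and they satisfy*

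$$
q\ge q^0-\bar e\ge\tfrac{15}{16}q^0,\qquad P\ge P^0-\bar e\ge\tfrac{15}{16}P^0,\qquad r_i\ge\omega\ \text{ for all }i. \tag{14}
$$

*Proof.* **Step 1: first-order conditions.** The zero profile is not an equilibrium, because a small positive $q_i$ gains at least $(1-\bar e)q_i(1-q_i)-k_iq_i^2/2>0$. Nor is $q=1$ an equilibrium when $x=0$. Since $q^0<1$, some $i$ has $(1+k_i)c_i>P^0>\bar e$, and that validator gains from a small reduction.

At all other profiles, (10) shows that the necessary first-order conditions are

$$
\pi_i=\min\{c_i/q,[\hat\pi_i]_+\}\qquad\text{for all }i. \tag{15}
$$

Their solutions correspond one-to-one to the roots of $S(q,x)=1$.

**Step 2: location of the roots.** Suppose a root has $q<q^0-\bar e$. By (10), every $i$ with $q_i<c_i$ has $(1+k_i)q_i\ge1-q-\bar e>P^0$. Hence $q_i\ge q_i^0$ for all $i$, which contradicts $q<q^0$.

Next, take any point with $P<P^0-\bar e$. Then $q\ge1-P>q^0$ and $q[\hat\pi_i]_+\le P^0/(1+k_i)$. So $qS\le q^0<q$, and $S<1$ there. This proves the first two bounds in (14) at every root. In particular $P+e_i>0$ at a root, so all actions are positive.

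Let $i$ be a largest supplier at a root. For $j\ne i$ we have $r_j\ge1/2$. If $q_j<c_j$, then (10) gives

$$
(1+k_j)q_j\ge P/2-\bar e\ge\tfrac{13}{32}P^0 .
$$

Thus $q_j\ge q_j^0/3$ for all $j\ne i$. It follows that $r_i\ge q_{-i}/(q_{-i}+c_i)\ge\omega$, and $r_j\ge r_i$ for the other validators.

**Step 3: existence and uniqueness of the root.** For small $q$, every summand of $S$ is at least 1, so $S>1$. Also $S(1,x)\le1$. If $x=0$, Step 2 gives $S<1$ for all $q$ near 1. The function $S$ is continuous except possibly at $(1,0)$, so a root exists.

At a root, either $\hat\pi_i>c_i/q$ or $\hat\pi_i=\pi_i<1$. In the second case, (11) and (13) give $\partial_q\hat\pi_i<0$. So near each root, $S$ decreases in $q$ at a rate bounded away from zero. A continuous function that decreases strictly through each root has only one root.

The root is continuous in $x$, because it is unique and stays in the closed region given by the first two bounds of (14). Near the root, $S$ is also Lipschitz in $x$. Hence $q(x)$ is locally Lipschitz, and by (15) so is each $q_i(x)$.

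**Step 4: global optimality.** Let $q^*$ be the root and $P^*$ the corresponding value of $P$. Fix $q_{-i}>0$ and vary $q_i$.

For $q\le q^*$ we have $P\ge P^*$. For $q^*\le q\le q^*+\bar e$, the inequality $q^*\ge15\bar e$ gives

$$
P\ge\frac{q^*}{q}P^*-\bar e\ge\Big(\frac{225}{256}-\frac1{16}\Big)P^0>\frac45P^0 .
$$

So (13) holds at all feasible $q\le q^*+\bar e$. The marginal payoff has the sign of $f(q)=\hat\pi_i(q,x)-(1-q_{-i}/q)$. At any zero of $f$ in this range we have $\hat\pi_i<1$, and (11) gives $f'<0$.

Since $f(q^*)\ge0$, the marginal payoff is positive below $q^*$. This settles the case in which $i$ is at capacity. Otherwise $f(q^*)=0$, and the marginal payoff is negative on $(q^*,q^*+\bar e]$.

Finally, the part of (10) other than $e_i$ is $1-q+xq_{-i}/q^2-(1+k_i)q_i$. Its slope in $q_i$ is at most $-2$. Beyond $q^*+\bar e$ it has fallen by more than $2\bar e$, while $e_i$ has risen by at most $2\bar e$. So the marginal payoff stays negative. Continuity of $U_i$ covers the endpoint $(q,x)=(1,0)$. Each action is therefore a best response. ∎

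Let $v_i(x)$ be the equilibrium value of $U_i$. The next lemma controls the effect of the rivals' response to the reserve.

**Lemma 14 (Dependence on the reserve).** *Let $C$ be admissible, with each $C_i$ being $\mu'$-Lipschitz.*

*(a) The aggregate $q(x)$ increases strictly until it reaches 1 at a finite $x$, and then stays there.*

*(b) Each $v_i$ is Lipschitz with constant $h+(1-\rho+2\gamma)\mu'$.*

*(c) If $2\gamma\le1-\rho$, $\varepsilon\le\omega P^0/10$ and $C_i'\ge0$, then $v_i'>0$ almost everywhere.*

*Proof.* All equilibrium quantities are locally Lipschitz. It suffices to work at an $x>0$ where every $q_i$ is differentiable. Let $I=\{i:q_i<c_i\}$.

For $i\notin I$, the function $q_i$ is at its maximum, so $q_i'=0$ and $\pi_i'=-\pi_iq'/q$. For $i\in I$, the identity $\pi_i=\hat\pi_i$ holds nearby, so

$$
qD_i\pi_i'=J_i:=r_i+\alpha_i-q'(1+2ur_i+\zeta_i).
$$

The shares sum to 1. Therefore

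$$
q'=\frac{\sum_{i\in I}(r_i+\alpha_i)/D_i}{\sum_{i\in I}(1+2ur_i+\zeta_i)/D_i+\sum_{i\notin I}\pi_i}. \tag{16}
$$

By (13) and (14), $|\alpha_i|+|\zeta_i|\le\varepsilon r_i$. Hence $q'\ge0$, with strict inequality when $q<1$. Moreover $\hat\pi_i(1,x)\to1>c_i$ as $x\to\infty$, so $q(x)=1$ for large $x$. This proves (a).

**The rivals' response.** For each $i$,

$$
\frac{r_i+\alpha_i}{1+2ur_i+\zeta_i}\le\frac{1+|\alpha_i|/r_i}{1-|\zeta_i|}\cdot\frac{r_i}{1+2ur_i}\le\frac1{(1-\varepsilon)(1+2u)} .
$$

By (16), the same bound holds for $q'$. For $i\in I$ this gives $J_i\ge r_i-|\alpha_i|-(1+|\zeta_i|)/(1-\varepsilon)$, and hence

$$
-\frac{\pi_i+2\varepsilon}{1-\varepsilon}\le J_i\le1+\varepsilon .
$$

Let $\lambda$ be either $q+u$ or $|1-2q|$. Clearly $\lambda\le1+2u$. For $i\in I$ we also have $\lambda\le D_i$. Indeed $D_i\ge q+u\ge2q-1$, and

$$
D_i\ge D_i\pi_i=P+e_i\ge1-q-\bar e\ge1-2q .
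$$

Now $q_{-i}'=r_iq'-J_i/D_i$ for $i\in I$, and $q_{-i}'=q'$ for $i\notin I$. In both cases,

$$
-\frac54\ \le\ \lambda q_{-i}'\ \le\ \frac{1+2\varepsilon-r_i\big(1-\frac{\lambda}{1+2u}\big)}{1-\varepsilon}\ \le\ 2. \tag{17}
$$

**The slope of the value.** The own-action term in $v_i'$ vanishes, either by (10) or because $q_i'=0$. What remains is

$$
v_i'=\pi_i\big[1-(q+u)q_{-i}'\big]+C_i'(w)\big[1-\rho+\gamma(1-2q)q_{-i}'\big]. \tag{18}
$$

By (17), the first bracket has absolute value at most $9/4$, and the second at most $1-\rho+2\gamma$. Since $\pi_i\le16c/(15q^0)$, part (b) follows.

Under the hypotheses of (c), the second term of (18) is nonnegative. Also, using $u\le P$ and (14),

$$
1-\frac{q+u}{1+2u}=\frac P{1+2u}\ge\frac P{1+2P}\ge\frac{15}{46}P^0>\frac3{10}P^0 .
$$

By (17), the first bracket of (18) exceeds $(\frac3{10}\omega P^0-3\varepsilon)/(1-\varepsilon)\ge0$. ∎

For the infinite horizon we also need to compare two continuation games.

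**Lemma 15 (Stability).** *Let $C$ and $\tilde C$ be admissible. Suppose that, for all $i$,*

$$
|\tilde C_i-C_i|\le F_0+F_1w,\qquad |\tilde C_i'-C_i'|\le E_0/w+E_1,
$$

*with nonnegative constants. Put $E=5\nu E_0/(4P^0)+\gamma E_1$. Then, for every $x$,*

$$
|\tilde q_i-q_i|\le\frac{6E}{\omega q^0},\qquad
|\tilde v_i-v_i|\le F_0+F_1\Big((1-\rho)x+\frac\gamma4\Big)+\frac{4(h+\gamma\mu)E}{\omega}.
$$

*Proof.* Fix $x$. The functions $C+\vartheta(\tilde C-C)$ are admissible for $\vartheta\in[0,1]$. As in Step 3 of Lemma 13, the equilibrium is Lipschitz in $\vartheta$. Denote derivatives in $\vartheta$ by dots.

By (12) and (14), $|q\,\partial_\vartheta e_i|\le E$. For $i\in I$,

$$
qD_i\dot\pi_i=q\,\partial_\vartheta e_i-\dot q\,(1+2ur_i+\zeta_i),
$$

and

$$
\tfrac34\omega(1+2u)\le1+2ur_i+\zeta_i\le\tfrac54(1+2u).
$$

Summing the share derivatives as in (16) gives

$$
|\dot q|\le\frac{4E}{3\omega(1+2u)},\qquad |qD_i\dot\pi_i|\le E+\frac{5E}{3\omega}\quad(i\in I).
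$$

We have $\dot q_{-i}=r_i\dot q-q\dot\pi_i$ for $i\in I$, and $\dot q_{-i}=\dot q$ otherwise. For both values of $\lambda$ used in (17), it follows that $\lambda|\dot q_{-i}|\le4E/\omega$. Thus $|\dot q_i|\le|\dot q|+|\dot q_{-i}|\le6E/(\omega q^0)$.

As in (18),

$$
\dot v_i=(\tilde C_i-C_i)(w)+\dot q_{-i}\big[e_i-\pi_i(q+u)\big].
$$

Use $\pi_i\le h$, $|e_i|\le\gamma\mu|1-2q|$ and $w\le(1-\rho)x+\gamma/4$, and integrate over $\vartheta$. ∎

### B.2 Proof of Theorem 4 and Proposition 5

**Finite horizon.** Put $\mu_t=dh\sum_{j=0}^{T-t-1}b^j\le\mu$. We show by backward induction that $C_t(\cdot,z)$ is admissible and $\mu_t$-Lipschitz for every $z$, and that play from date $t$ is uniquely determined.

At date $T$ we have $C_T=0$. Suppose that play after date $t$ is uniquely determined and that $C_t$ has the stated properties. After any date-$t$ history, the validators face the continuation game with $C_t(\cdot,z_t)$ at $x_t$. By Lemma 13 it has exactly one pure Nash equilibrium, which depends only on $(t,x_t,z_t)$.

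By Lemma 14(b), $v_{i,t}$ is Lipschitz with constant $h+(1-\rho+2\gamma)\mu_t$. The values $v_{i,t}(0,\cdot)$ are bounded, by induction and Lemma 12(a). Lemma 12(b) then shows that $C_{t-1}$ is admissible, with Lipschitz constant $dh+b\mu_t=\mu_{t-1}$.

This completes the induction. The resulting profile has no profitable one-period deviation, so it is an equilibrium of the finite-horizon game.

**Infinite horizon.** Let $L=h+(1-\rho+2\gamma)\mu$, so that $dL=\mu$. Let $\mathcal V$ be the class of measurable vectors $v(x,z)$ whose components are $L$-Lipschitz in $x$ and bounded at $x=0$. For $v\in\mathcal V$, let $\mathcal Tv$ be the vector of equilibrium values of the continuation game with $C_i=\mathcal Kv_i$. By Lemmas 12–14, $\mathcal T$ maps $\mathcal V$ into itself. The finite-horizon values are the iterates $\mathcal T^n0$.

Suppose $|\tilde v_i-v_i|\le K+K'x$ for all $i$. Lemmas 12(a) and 15 give

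$$
|(\mathcal T\tilde v)_i-(\mathcal Tv)_i|\le\Gamma K+K_0K'+d(1-\rho)K'x, \tag{19}
$$

where $K_0=d\gamma\big(\frac14+4(h+\gamma\mu)(1+1/\sigma)/\omega\big)$.

The pair $(K,K')$ is thus transformed by a triangular matrix with diagonal entries $\Gamma<1$ and $d(1-\rho)\le b<1$. Hence the iterates $\mathcal T^n0$ are Cauchy in the norm $\sup_{i,x,z}|v_i(x,z)|/(1+x)$. Their limit $v$ lies in $\mathcal V$, and (19) gives $\mathcal Tv=v$. By Lemma 15, the policies converge to the equilibrium policy of the continuation game with $\mathcal Kv$.

Fix a history, and let all validators other than $i$ follow this limit policy. Apply the best-response inequality for $n$ successive dates. Under any strategy of $i$, its expected payoff over those dates, plus its discounted value $(1-\theta)\xi^2v_i/\beta$ at the end, is at most that value at the start. Equality holds if $i$ also follows the policy. By (8), the terminal term tends to zero and the payoff series converges absolutely. So the limit policy is an equilibrium.

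In both cases the continuation values are admissible. Proposition 5 now follows from Lemma 14(a) and from (14) at $x=0$, where $P=1-q$. ∎

### B.3 Proof of Theorem 6

If $\underline q>1$, no feasible profile meets the target. Let $\underline q\le1$. By Lemma 13, $q(x)\ge\underline q$ holds exactly when $S(\underline q,x)\ge1$. The function $q(x)$ is continuous and nondecreasing, and it equals 1 for large $x$. The set of such $x$ is therefore a nonempty closed half-line. Converting its left endpoint to token units gives the stated threshold. ∎

### B.4 Proof of Proposition 8

Consider the admissible continuation values $C_t(\cdot,z)$ and $0$. Label them $A$ and $B$, in either order, and let $x_A,x_B$ be their normalized thresholds.

Suppose $x_A>0$. By continuity, game $A$ has aggregate $\underline q$ at $x_A$. Let $\pi_i>0$ and $r_i\ge\omega$ refer to this equilibrium, and put

$$
I^*=\{i:\pi_i=\hat\pi_i^A(\underline q,x_A)\}.
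$$

This set is nonempty. Otherwise $S^A(\underline q,\cdot)$ would be constant near $x_A$, contrary to the minimality of $x_A$. Outside $I^*$ we have $\pi_i=c_i/\underline q$.

For $i\in I^*$, formula (6) shows that $\hat\pi_i^B(\underline q,x)-\pi_i$ has the sign of

$$
r_i(x-x_A)+\underline q\,\big(e_i^B(\underline q,x)-e_i^A(\underline q,x_A)\big). \tag{20}
$$

If (20) is negative for all $i\in I^*$, then $S^B(\underline q,x)<1$, and so $x_B>x$.

One of $e_i^A,e_i^B$ is zero, and the other has absolute value at most $\gamma\mu|1-2\underline q|$. Therefore

$$
x_B\ge x_A-\gamma\mu\,\underline q\,|1-2\underline q|/\omega .
$$

This inequality is trivial if $x_A=0$. Using both labelings and converting to token units proves (i).

Under the hypotheses of (ii), Lemmas 12(b) and 14(c) give $C_{i,t}'>0$ for $t<T$, by backward induction. If $T=\infty$, the limit $v$ is nondecreasing in $x$. Applying the same lemmas to $v=\mathcal Tv$ again gives $C_i'>0$. So the forward-looking $e_i$ has the sign of $1-2\underline q$ at every $x>0$.

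If $\underline q>1/2$, take $A$ to be the myopic game. Then (20) is negative at $x=x_A$, so the forward-looking threshold is strictly larger. If $\underline q<1/2$, take $A$ to be the forward-looking game. Either $x_A=0<x_B$, or the same argument gives $x_B>x_A$. If $\underline q=1/2$, part (i) gives equality. ∎

### B.5 Proof of Theorem 10

In the family (7),

$$
\gamma=\tfrac1{75},\qquad P^0=\tfrac27,\qquad \omega=\frac{5N-5}{5N+16},\qquad d=0.9e^{0.1}\in(0.99,1).
$$

**Part (i).** We have $\mu\le3.36/N$. Since $\sigma\le1$,

$$
\varepsilon\le\frac{11.76}{N\omega}\Big(0.075+\frac{0.987}\sigma\Big)\le\frac{12.5}{N\sigma\omega}.
$$

If $N\sigma\ge60$, then $N\ge60$ and $\omega>0.93$. Hence $\varepsilon<1/4$, and Theorems 4 and 6 apply.

**Part (ii).** Let $N\sigma\le1/2000$, so that $\sigma\le10^{-4}$.

*Step 1: the last date.* By Lemma 13 with $\mu=0$, the date-1 equilibrium is unique and symmetric. It reaches capacity at $\bar x=0.4N/(N-1)\in(0.4,0.5]$. For $x<\bar x$ it satisfies $(N-1)x=Nq(1.4q-1)$, with $q\ge5/7$.

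The total payoff is $Nv=x+q(1-q)-kq^2/(2N)$, where $k=0.4N-1$. So $Nv'=1$ for $x>\bar x$. For $x<\bar x$,

$$
Nv'=1-\frac{N-1}{N}\cdot\frac{(2.4-1/N)q-1}{2.8q-1}\in\Big(0,\frac{19}{35}\Big],
$$

because the last fraction lies in $[4/7,1)$.

By Lemma 12(b), the date-0 continuation value satisfies

$$
m(w):=NC'(w)=d\,\mathbb E\big[Nv'(we^{0.1+\sigma^2/2+\sigma Y})\big]\in(0,1),
$$

with $Y$ standard normal. Put $w_\pm=\bar x\,e^{-0.1-\sigma^2/2\pm2\sigma}$. Since $\mathbb P(Y>2)<0.023$,

$$
m(w_+)-m(w_-)\ge d\Big(0.977-\frac{19}{35}-0.023\Big)>0.4,\qquad w_+-w_-\le2\sigma. \tag{21}
$$

*Step 2: the first date.* Step 1 of Lemma 13 uses only differentiability of $C$ and a bound on $|e_i|$ below $P^0$. Here $|e_i|\le\gamma/N<P^0$. So every date-0 equilibrium satisfies (15) and is therefore symmetric. By (10),

$$
(N-1)x\ \ge\ Nq(1.4q-1)+\gamma q(2q-1)\,m(w), \tag{22}
$$

with equality if $q<1$. Equality implies $1.4Nq\ge N-\gamma$, so $q>0.7$ in every equilibrium. If $q=1$, then $x\ge\bar x$ and $w\ge0.96\bar x>w_+$. Thus (22) is an equality whenever $w\le w_+$.

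*Step 3: no monotone selection.* Suppose $q(x)$ is a nondecreasing selection of equilibrium aggregates. Let

$$
W(x)=0.96x+\gamma q(x)\big(1-q(x)\big).
$$

Because $q>1/2$, this is a continuous function plus a nonincreasing one. Its jumps are all downward, so it cannot skip a level as it rises. We have $W(0)\le\gamma/4<w_-$ and $W(x)\to\infty$. Hence there are $x_-<x_+$ with $W(x_\pm)=w_\pm$.

Put $\Delta q=q(x_+)-q(x_-)\ge0$. Subtract the two equalities (22), and use $q>0.7$, $m>0$ and (21). This gives

$$
x_+-x_-\ \ge\ 0.96\,\Delta q+\frac{0.28\cdot0.4\,\gamma}{N}.
$$

Consequently,

$$
w_+-w_-\ \ge\ 0.96(x_+-x_-)-\gamma\Delta q\ \ge\ \frac{0.96\cdot0.112}{75N}\ >\ \frac1{1000N}\ \ge\ 2\sigma .
$$

This contradicts (21), so no nondecreasing selection exists. An exact threshold for every target would make security nondecreasing in the reserve, so no selection has that property. ∎
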